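\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yr}{y_{\text{ref}}}
\newcommand{\dyr}{\dot{y}_{\text{ref}}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{A Short Feasibility Proof for Event-Triggered Funnel Control of First Order Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Schaa and Berger recently introduced an event-triggered funnel controller for systems $\dot y=f(y)+u$ with unknown continuous $f$. They proved that, if a shifted tracking error starts inside the funnel, then the closed loop has a global solution with a uniform funnel margin, bounded signals and a positive minimum inter-event time. We give a shorter proof under the same assumptions and with no loss in the constants. Projecting the arguments of the right-hand side onto two balls yields a system for which global existence and the inter-event bound are immediate, and one differential inequality shows that the projections never act. For predefined sampling schedules, the same device gives a global solution whenever the plant has global solutions under constant inputs.
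\end{abstract}

\section{Introduction}

Funnel control keeps a tracking error within a prescribed time-varying bound without using a model of the plant. It goes back to~\cite{Ilchmann2002} and is surveyed in~\cite{Survey}; prescribed performance control~\cite{Bechlioulis2014} is a close relative. The feedback gain has a pole at the funnel boundary, so the closed loop is defined only on an open set. Feasibility proofs therefore usually begin with a maximal solution, estimate it on its unknown interval of existence, and conclude by a continuation theorem. Recent instances are~\cite[Thm.~1]{Euler} and the barrier function approach in~\cite{CBF}.

Holding the input constant between updates creates a further difficulty. The sampled-data funnel controller of~\cite{Lanza2024} meets it by using known bounds on the dynamics. Schaa and Berger~\cite{SchaaBerger} need no such bounds. They update the input whenever the computed control has moved by a fixed amount, and they absorb the hold error in an auxiliary state. Their main result~\cite[Thm.~2]{SchaaBerger} states that this controller is feasible and free of Zeno behavior, that is, the update times do not accumulate.

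The proof in~\cite{SchaaBerger}, the only one we know of, has five steps. Maximal solutions are concatenated over the sampling intervals, with a continuation argument on each interval, up to a time at which the updates might accumulate. Two arguments by contradiction then bound the auxiliary state and the error. These bounds enter an estimate for the derivative of the control, which finally rules out the accumulation.

In this paper we prove the same theorem in the opposite order. We first modify the closed loop so that the control has a fixed Lipschitz constant wherever the state may be. Zeno behavior is then excluded before anything is known about the size of the state, and the solution is global from the outset. A single inequality shows that it never reaches the region where the system was modified. The proof uses no maximal solutions, no continuation theorem and no argument by contradiction. Its only tool from the theory of differential equations is the existence theorem for bounded right-hand sides. The same device also shortens the proof of~\cite[Thm.~6]{SchaaBerger} on predefined sampling schedules, and replaces its growth condition by the weaker assumption that the plant has global solutions under constant inputs.

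The individual ingredients are known. The controller, the cancellation of the held input in the error dynamics, and the sign conditions behind our inequality are due to~\cite{SchaaBerger}. Normalizing the error by the funnel width is standard, see e.g.~\cite{Bechlioulis2014}. So is the passage from a rate bound and an absolute threshold to a minimum inter-event time, cf.~\cite{Borgers2014}, which is also used in~\cite{SchaaBerger}. Composing a vector field with the projection onto a convex set and differentiating the squared distance to that set is a classical way to prove invariance results of Nagumo type~\cite{Nagumo1942}. Our contribution is to apply this device to the whole event-triggered loop, with the sampling operator left in place.

Throughout, $\Norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\Norm{\cdot}_\infty$ is the essential supremum norm, and $\R_{\geq0}=[0,\infty)$. We identify $W^{1,\infty}$ with the space of bounded Lipschitz functions, and set their derivatives to zero on the null set where they do not exist. For $r>0$, let $B_r\subseteq\R^n$ be the closed ball of radius $r$ about the origin. The nearest-point projection onto $B_r$ is the $1$-Lipschitz map $P_rx=rx/\max\{r,\Norm{x}\}$.

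\section{Problem Formulation}

As in~\cite{SchaaBerger}, the plant is
\begin{equation}\label{eq:System}
\dot y(t)=f(y(t))+S_Mu(t),\quad y(0)=y^0\in\R^n,
\end{equation}
where $f:\R^n\to\R^n$ is only assumed to be continuous. The output is to follow a reference $\yr\in W^{1,\infty}(\R_{\geq0},\R^n)$. The plant receives the computed control $u$ through the operator $S_M$ of~\cite[Def.~1]{SchaaBerger}, which we describe by its update times.

\begin{definition}\label{def:S}
Let $M>0$, $\tau\in(0,\infty]$, and let $u:[0,\tau)\to\R^n$ be continuous. Put $t_0=0$, and let $t_{k+1}$ be the first time $t>t_k$ with $\Norm{u(t)-u(t_k)}=M$. If there is no such time, put $t_{k+1}=\tau$ and stop. Then
\[
S_Mu(t)=u(t_k)\quad\text{for }t\in[t_k,t_{k+1}).
\]
\end{definition}

These intervals cover $[0,\tau)$, because $u$ is uniformly continuous on compact sets. By construction,
\begin{equation}\label{eq:Hold}
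\Norm{u(t)-S_Mu(t)}\leq M\quad\text{for all }t\in[0,\tau).
\end{equation}

We use Carath\'eodory's existence theorem~\cite[\S\,10]{Walter} in the following form.
\begin{itemize}
\item[(E)] Let $J=[s,s']$ or $J=[s,\infty)$, and let $g:J\times\R^N\to\R^N$ be bounded, measurable in $t$ and continuous in $x$. Then, for every initial value $x(s)$, there is a locally absolutely continuous $x:J\to\R^N$ with $\dot x=g(t,x)$ almost everywhere.
\end{itemize}
The case $J=[s,\infty)$ follows from the compact case by solving on consecutive unit intervals.

\section{Controller Design}

Let $\alpha,M>0$, and let $\varphi\in W^{1,\infty}(\R_{\geq0},\R)$ satisfy $\inf_{t\geq0}\varphi(t)>0$. The controller of Schaa and Berger is
\begin{equation}\label{eq:Controller}
\boxed{
\begin{aligned}
u(t)&=-\frac{e(t)}{1-\varphi(t)^2\Norm{e(t)}^2},\\
e(t)&=y(t)-\yr(t)+I(t),\\
\dot I(t)&=-\alpha I(t)+u(t)-S_Mu(t),\quad I(0)=I^0.
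\end{aligned}}
\end{equation}
A solution of~\eqref{eq:System},~\eqref{eq:Controller} is a locally absolutely continuous pair $(y,I):[0,\omega)\to\R^n\times\R^n$ that takes the initial values, satisfies $\varphi\Norm{e}<1$, and obeys the differential equations almost everywhere. It is global if $\omega=\infty$. The following is~\cite[Thm.~2]{SchaaBerger}.

\begin{thm}\label{thm:event}
Let $f,\yr,\varphi,\alpha,M$ be as above, and let $y^0,I^0\in\R^n$ satisfy $\varphi(0)\Norm{y^0-\yr(0)+I^0}<1$. Then there are constants $\varepsilon\in(0,1)$ and $t_{\min}>0$, determined by these data, and a global solution of~\eqref{eq:System},~\eqref{eq:Controller} such that
\begin{enumerate}
\item $\varphi(t)\Norm{e(t)}\leq\varepsilon$ for all $t\geq0$,
\item consecutive update times are at least $t_{\min}$ apart,
\item $u$ is bounded, and
\item $\Norm{I}_\infty\leq m:=\max\{M/\alpha,\Norm{I^0}\}$.
\end{enumerate}
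\end{thm}

\begin{proof}
\emph{Step 1:} We normalize and project.\\
Put $w=\varphi e$ and $h(w)=w/(1-\Norm{w}^2)$, so that $u=-h(w)/\varphi$ and $y=\yr+w/\varphi-I$. The held input cancels in $\dot y+\dot I$, so the closed loop is equivalent to
\begin{equation}\label{eq:Normal}
\dot w=d(t,w,I)-h(w),\qquad \dot I=u-S_Mu-\alpha I,
\end{equation}
where, with the time argument suppressed on the right,
\[
d(t,w,I)=\tfrac{\dot\varphi}{\varphi}w+\varphi\bigl(f(\yr+\tfrac{w}{\varphi}-I)-\dyr-\alpha I\bigr).
\]
Since $f$ is continuous, there is $D$ with $\Norm{d}\leq D$ on $\R_{\geq0}\times B_1\times B_m$. Fix $\varepsilon\in(0,1)$ so close to $1$ that
\begin{equation}\label{eq:eps}
\Norm{w(0)}\leq\varepsilon\quad\text{and}\quad D\leq H:=\frac{\varepsilon}{1-\varepsilon^2}.
\end{equation}
Write $\bar w=P_\varepsilon w$ and $\bar I=P_mI$, and consider, with the same initial values, the system
\begin{equation}\label{eq:Projected}
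\begin{aligned}
\dot w&=d(t,\bar w,\bar I)-h(\bar w),\\
\dot I&=u-S_Mu-\alpha\bar I,\qquad u=-h(\bar w)/\varphi.
\end{aligned}
\end{equation}

\emph{Step 2:} We solve~\eqref{eq:Projected} on $\R_{\geq0}$.\\
With a constant $v$ in place of $S_Mu$, the right-hand side is bounded. Hence (E) gives a solution for all future times from any initial time and state, and $\Norm{\dot w}\leq D+H$. Now $P_\varepsilon$ is Lipschitz, $h$ is smooth on $B_\varepsilon$, and $1/\varphi$ is bounded and Lipschitz. Thus $u$ has a Lipschitz constant $L>0$ that is independent of $v$ and of the initial time and state.

Beginning at $t_0=0$, follow such a solution with $v=u(t_k)$ from $t_k$ until the first time $t_{k+1}$ at which $\Norm{u-v}=M$, or forever if there is none. Then
\[
t_{k+1}-t_k\geq t_{\min}:=M/L,
\]
so the pieces cover $\R_{\geq0}$. By Definition~\ref{def:S}, they form a solution of~\eqref{eq:Projected}.

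\emph{Step 3:} We show that the projections never act.\\
The function $\Norm{x-P_rx}^2=\max\{\Norm{x}-r,0\}^2$ has the continuous gradient $2(x-P_rx)$. If $w\neq\bar w$, then $h(\bar w)$ has length $H$ and the direction of $w-\bar w$. If $I\neq\bar I$, then $\bar I$ has length $m$ and the direction of $I-\bar I$. By~\eqref{eq:Hold} and~\eqref{eq:eps}, the locally absolutely continuous function $V=\Norm{w-\bar w}^2+\Norm{I-\bar I}^2$ therefore satisfies, almost everywhere,
\begin{equation}\label{eq:V}
\begin{aligned}
\tfrac12\dot V&=\langle w-\bar w,\,d(t,\bar w,\bar I)-h(\bar w)\rangle\\
&\quad+\langle I-\bar I,\,u-S_Mu-\alpha\bar I\rangle\\
&\leq(D-H)\Norm{w-\bar w}+(M-\alpha m)\Norm{I-\bar I}\\
&\leq0.
\end{aligned}
\end{equation}
As $V(0)=0$, we get $w=\bar w\in B_\varepsilon$ and $I=\bar I\in B_m$ for all times. So $(w,I)$ is a global solution of~\eqref{eq:Normal} with properties 1) and~4). Step~2 gives~2), and $\Norm{u}\leq H\Norm{1/\varphi}_\infty$ gives~3).
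\end{proof}

The next two remarks are not needed for the theorem. They show that the shorter argument also retains the quantitative information in the original proof.

\begin{remark}\label{rem:Constants}
Let $p=\Norm{1/\varphi}_\infty$, $a=\Norm{\dot\varphi/\varphi}_\infty$ and
\begin{align*}
F(r)&=\max\{\Norm{f(y)}\mid\Norm{y}\leq r+p+\Norm{\yr}_\infty\},\\
C&=\Norm{\dyr}_\infty+F(m)+\alpha m.
\end{align*}
One may take $D=a+\Norm{\varphi}_\infty C$. The conditions on $\varepsilon$ in~\cite{SchaaBerger} are $\Norm{w(0)}<\varepsilon$ and $D\leq\varepsilon^2/(1-\varepsilon^2)$, and they imply~\eqref{eq:eps}. With $\kappa=1/(1-\varepsilon^2)$, the Jacobian of $h$ has norm at most $(1+\varepsilon^2)\kappa^2$ on $B_\varepsilon$. Hence
\[
\Norm{\dot u}\leq paH+p(1+\varepsilon^2)\kappa^2(D+H).
\]
Since $H\leq\kappa$ and $aH\leq D\kappa=(1-\varepsilon^2)\kappa^2D$, we may take
\[
L=p\kappa^2\bigl(2D+(1+\varepsilon^2)\kappa\bigr).
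\]
The rate bound in~\cite[Eq.~(9)]{SchaaBerger} equals $L+\kappa C$. Thus every $\varepsilon$ admitted there is admitted here, with a $t_{\min}$ that is at least as large.
\end{remark}

\begin{remark}
Solutions need not be unique, but every solution satisfies 1)--4) on its interval of existence, with the same constants. Indeed, $\langle I-\bar I,I\rangle\geq m\Norm{I-\bar I}$, and $\langle w-\bar w,h(w)\rangle\geq H\Norm{w-\bar w}$ for $\Norm{w}<1$. So the two summands of $V$ can be estimated along~\eqref{eq:Normal} as in~\eqref{eq:V}. The second gives $I\in B_m$, hence $\Norm{d}\leq D$, and then the first gives $w\in B_\varepsilon$. The solution therefore solves~\eqref{eq:Projected}, and its control has the Lipschitz constant $L$.
\end{remark}

\section{Predefined Sampling Schedules}

Now let a schedule $\mathcal T$ of times $0=t_0<t_1<\cdots$ with $t_k\to\infty$ be given in advance, and put $S_{\mathcal T}u(t)=u(t_k)$ on $[t_k,t_{k+1})$. In~\cite[Thm.~6]{SchaaBerger}, a global solution with $S_{\mathcal T}$ in place of $S_M$ is obtained under the growth condition
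\begin{equation}\label{eq:Growth}
\int_1^\infty\frac{dr}{1+r+F(r)}=\infty,
\end{equation}
with $F$ as in Remark~\ref{rem:Constants}. Between two updates, however, the plant evolves independently of the controller. We can therefore solve for $y$ first and project only $w$.

\begin{thm}\label{thm:schedule}
In addition to the assumptions of Theorem~\ref{thm:event}, suppose that $\dot y=f(y)+v$ has a solution on $\R_{\geq0}$ for every constant $v\in\R^n$ and every initial value. Then, for every schedule $\mathcal T$, the system~\eqref{eq:System},~\eqref{eq:Controller} with $S_{\mathcal T}$ in place of $S_M$ has a global solution. In particular, $\varphi\Norm{e}<1$ on $\R_{\geq0}$, and $u$ and $I$ are bounded on compact intervals.
\end{thm}

\begin{proof}
Suppose that a solution has been constructed up to $t_k$, with $\Norm{w(t_k)}<1$. Continue $y$ to $J=[t_k,t_{k+1}]$ as a solution of $\dot y=f(y)+u(t_k)$. The function
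\[
b(t,w)=d\bigl(t,w,\yr(t)+w/\varphi(t)-y(t)\bigr)
\]
is bounded on $J\times B_1$, say by $D$. Choose $\varepsilon$ as in~\eqref{eq:eps}, with $w(t_k)$ in place of $w(0)$. By (E), the equation $\dot w=b(t,\bar w)-h(\bar w)$ has a solution on $J$ starting from $w(t_k)$. As in~\eqref{eq:V}, $\Norm{w-\bar w}^2$ is nonincreasing, so $w=\bar w\in B_\varepsilon$ on $J$. Differentiating $I:=\yr+w/\varphi-y$ gives $\dot I=-\alpha I+u-u(t_k)$ with $u=-h(w)/\varphi$. This extends the solution to $t_{k+1}$, with $\Norm{w(t_{k+1})}<1$. Induction yields a global solution, for which $u$ and $I$ are continuous and hence locally bounded.
\end{proof}

\begin{remark}
Theorem~\ref{thm:schedule} contains~\cite[Thm.~6]{SchaaBerger}, by Wintner's classical argument~\cite{Wintner1945}. Let $G(r)=\int_0^r(1+s+F(s))^{-1}ds$. Since $\Norm{f(y)}\leq F(\Norm{y})$, solutions of $\dot y=f(y)+v$ satisfy $\frac{d}{dt}G(\Norm{y})\leq1+\Norm{v}$ almost everywhere. Under~\eqref{eq:Growth}, $G$ is unbounded, so they cannot escape in finite time and extend to $\R_{\geq0}$. Condition~\eqref{eq:Growth} also yields bounds that are independent of the schedule~\cite[Rem.~7]{SchaaBerger}. We do not claim such bounds under the weaker hypothesis, nor any bound that is uniform in time.
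\end{remark}

\section{Example}

The simulations in~\cite{SchaaBerger} use the Lorenz vector field
\[
f(y)=\begin{pmatrix}\sigma(y_2-y_1)\\ y_1(\rho-y_3)-y_2\\ y_1y_2-\beta y_3\end{pmatrix},\qquad\sigma,\rho,\beta>0.
\]
It shows that the hypothesis of Theorem~\ref{thm:schedule} is strictly weaker than~\eqref{eq:Growth}. Evaluating the third component at $y=(r,r,0)^\top/\sqrt2$ gives $F(r)\geq r^2/2$, so~\eqref{eq:Growth} fails. On the other hand, the cubic terms in $\langle y,f(y)\rangle$ cancel, and solutions of $\dot y=f(y)+v$ satisfy
\[
\tfrac{d}{dt}\Norm{y}^2\leq(\sigma+\rho+1)\Norm{y}^2+\Norm{v}^2.
\]
They therefore exist on $\R_{\geq0}$, and Theorem~\ref{thm:schedule} applies to every schedule.

\section{Conclusion}

For first order systems with continuous drift and a shifted error that starts inside the funnel, the feasibility theorem of Schaa and Berger follows from the existence theorem for bounded right-hand sides and the single inequality~\eqref{eq:V}. For predefined schedules, the same projection gives a global solution if the plant has global solutions under constant inputs. Both arguments rely on the cancellation of the held input in $\dot y+\dot I$. We have not treated unknown input gains or higher relative degree, where this cancellation is not directly available.

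\end{document}
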